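\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the Rate Region of the Gaussian Broadcast Channel with a Limited Number of Convex Decision Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete signaling with treating interference as noise (TIN) approaches the capacity region of the Gaussian broadcast channel (GBC) when the receivers resolve the interfering constellations. We determine how much they have to resolve. Receiver $k$ may partition its length-$n$ output space into about $2^{nw_k}$ convex cells. This model covers nearest neighbor decoding, its successive version, and front ends that make $nw_k$ adaptive linear comparisons. For the real single-antenna GBC with any number of users, any encoder and any budgets $w_k$, we characterize the capacity region to within one bit per user. Time-shared pulse amplitude modulation (PAM) with TIN is within $3.17$ bits of this capacity region for every budget. With one convex cell per message, no code beats time division by more than $1.23$ bits per user. For two single-antenna users and any number of transmit antennas, we characterize the trade-off between rates and cells per message to within $19$ bits per user.
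\end{abstract}

\begin{IEEEkeywords}
Gaussian broadcast channel, treating interference as noise, nearest neighbor decoding, quantization.
\end{IEEEkeywords}

\section{Introduction}

Superposition coding with successive interference cancellation (SIC) achieves the capacity region of the Gaussian broadcast channel (GBC)~\cite{Cover,Bergmans}. Its gain over time division can be arbitrarily large. The cost falls on the strong receivers, which must decode messages meant for others. A basic question for the downlink is whether a well-designed transmitter can deliver the same gain to single-user receivers.

Discrete signaling with treating interference as noise (TIN) gives a partial answer. Dytso, Tuninetti and Devroye~\cite{DTD} showed that discrete interference can be far less harmful than Gaussian interference. For the GBC, constant gaps to capacity were obtained with pulse amplitude modulation (PAM) in~\cite{ShiehHuang} and with lattice partitions in~\cite{QiuLattice}. Shao and Qiu~\cite{ShaoQiu} recently showed that independent and identically distributed (i.i.d.) PAM inputs with TIN and time sharing are within a constant gap of the whole two-user capacity region.

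However, these receivers still resolve the interfering symbols. The decision region of one message is scattered over exponentially many pieces, one for each interfering sequence. A conventional nearest neighbor decoder has one convex region per message. This difference is noted in~\cite[Remark~3]{LiYangShamai}. It leaves open whether better codes could make the extra pieces unnecessary and, if not, how many are needed.

Existing converses do not answer this question. Lapidoth~\cite{Lapidoth} showed that nearest neighbor decoding cannot exploit non-Gaussian noise, but his converse is for random Gaussian codebooks. Mismatch converses that hold for all codebooks, such as~\cite{Kangarshahi}, concern point-to-point discrete memoryless channels; see~\cite{Scarlett} for a survey. For the related GBC with quantized outputs, achievable regions were studied in~\cite{QBC}. Receivers with a limited number of comparators and adaptive thresholds were studied in~\cite{Khalili}, with optimality results in the limit of high signal-to-noise ratio (SNR).

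In this paper, we give each receiver a budget of convex cells and leave the encoder unrestricted. We find the capacity region of the $K$-user single-antenna GBC to within one bit per user, for all SNRs and budgets. Up to this gap, \emph{a receiver with $2^{nw_k}$ cells and single-user capacity $C_k\ge w_k$ is worth as much as an unrestricted receiver that listens to a fraction $w_k/C_k$ of the channel uses}. We also treat two single-antenna users served by a multi-antenna transmitter, with a larger gap.

The converses are the main contribution. They use Hadwiger's formula for the Wills functional~\cite{Hadwiger}, whose connection with Shtarkov's integral~\cite{Shtarkov} is due to Mourtada~\cite{Mourtada}. The achievability proofs add a scheduling argument to known ingredients: the signal levels of~\cite{ADT}, nested PAM~\cite{ShiehHuang,ShaoQiu} and rate splitting~\cite{LiYangShamai}.

\emph{Notations}: Random variables are in sans serif font, and $\log$ is to base $2$. We write $R(S)=\sum_{k\in S}R_k$, and $(\bs R-\Delta)^+$ has entries $\max\{R_k-\Delta,0\}$. The standard Gaussian density on $\R^n$ is $\varphi$, and $Q$ is the Gaussian tail function.

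\section{System Model}
\label{sec:model}

Over $n$ uses of the real $K$-user GBC, user $k$ receives
\begin{equation}
\bs y_k=\sqrt{s_k}\,\bs x+\bs z_k ,
\label{eq:model}
\end{equation}
where the $\bs z_k$ are independent standard Gaussian vectors and $s_1\ge\dots\ge s_K>0$ are the SNRs. Let $C_k\triangleq\frac12\log(1+s_k)$. The messages are independent and uniform on sets of sizes $M_k$. The encoder is an arbitrary map from message tuples to $\mc B\triangleq\{\bs x:\|\bs x\|^2\le n\}$. It need not be a superposition.

Receiver $k$ partitions $\R^n$ into $N_k$ convex Borel sets $\mc D_{k,\ell}$, called \emph{cells}. Its decision is an arbitrary function of the index of the cell containing $\bs y_k$. Fix a \emph{budget} $\bs w\in[0,\infty)^K$. A rate vector $\bs R$ is achievable if some sequence of codes has vanishing average error probability and, for all $k$,
\[
\liminf_{n\to\infty}\tfrac1n\log M_k\ge R_k,\qquad
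\limsup_{n\to\infty}\tfrac1n\log N_k\le w_k .
\]
The closure of the achievable set is denoted by $\mc C(\bs w)$. The model includes the following receivers, with ties broken by index.
\begin{itemize}
\item A nearest neighbor decoder with one reference point per message, possibly after a linear filter, has $w_k=R_k$.
\item SIC by successive nearest neighbor decisions has $w_k$ equal to the total rate that it decodes.
\item A max-log TIN decoder, which minimizes the distance over its own codewords and all sequences from an interfering $M$-point constellation, has $w_k=R_k+\log M$.
\item A front end that makes $nw_k$ adaptive comparisons $\langle\bs a,\bs y_k\rangle\gtrless b$ meets the budget $w_k$, whatever digital processing follows.
\end{itemize}

We also consider the two-user \emph{multi-antenna GBC}
\begin{equation}
\bs y_k=\sqrt{s_k}\,\bs X\bs u_k+\bs z_k,\qquad k\in\{1,2\},
\label{eq:miso}
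\end{equation}
where $\bs X\in\R^{n\times n_t}$ satisfies $\|\bs X\|_F^2\le n$ and $\bs u_1,\bs u_2$ are unit vectors. After a change of sign, the angle $\theta$ between them lies in $[0,\pi/2]$. All other definitions are unchanged.

\section{Proposed Scheme and the Main Results}

\subsection{Proposed Signaling and Listening Schedule}
\label{sec:scheme}

For the channel~\eqref{eq:model}, let $\tau_k\triangleq w_k/C_k$. For a set $S$ of users, define
\begin{align}
\mu_S(\lambda)&\triangleq\min\Bigl\{1,\sum_{k\in S:\,C_k>\lambda}\tau_k\Bigr\},\\
f(S)&\triangleq\int_0^\infty\mu_S(\lambda)\,d\lambda,\\
\mc P(\bs w)&\triangleq\{\bs R\ge\bs 0: R(S)\le f(S)\text{ for all }S\}.
\end{align}
If user $k$ listens for a fraction $\tau_k$ of the time, then $\mu_S(\lambda)$ bounds the fraction of time in which some user in $S$ hears the signal level $\lambda$.

A \emph{schedule} divides the time interval $[0,1]$ into finitely many slots. Each slot has a possibly empty list of active users $k_1,\dots,k_r$ whose capacities $c_i\triangleq C_{k_i}$ are strictly increasing. With $c_0=0$, user $k_i$ has \emph{nominal rate} $c_i-c_{i-1}$ in that slot. Inactive users have nominal rate zero and discard their samples.

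\begin{lemma}
\label{lem:schedule}
For every $\bs R\in\mc P(\bs w)$, there is a schedule in which each user $k$ is active for at most a fraction $\tau_k$ of the time and has average nominal rate at least $R_k$.
\end{lemma}

\begin{IEEEproof}
For each $\lambda$, the map $S\mapsto\mu_S(\lambda)$ is nondecreasing and submodular, and hence so is $f$. Schedules can be time shared. By Lemma~\ref{lem:known}(c) in the Appendix, it therefore suffices to insert the users in an arbitrary order and give user $k$ the rate $f(S\cup\{k\})-f(S)$, where $S$ is the set of its predecessors.

We maintain a step function $d$ on $[0,1]$ such that $\{d>\lambda\}$ has measure $\mu_S(\lambda)$ for all $\lambda\ge0$. Initially $d=0$. To insert user $k$, choose a finite union of intervals $E$, of measure $\min\{1,\tau_k\}$, on which $d$ takes its smallest values. Let $d'=\max\{d,C_k\}$ on $E$ and $d'=d$ elsewhere. User $k$ is active where $d'>d$, with nominal rate $d'-d$.

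For $\lambda\ge C_k$, we have $\{d'>\lambda\}=\{d>\lambda\}$. For $\lambda<C_k$, we have $\{d'>\lambda\}=\{d>\lambda\}\cup E$. Since $E$ either contains or is contained in $\{d\le\lambda\}$, this union has measure $\min\{1,\mu_S(\lambda)+\tau_k\}=\mu_{S\cup\{k\}}(\lambda)$. Thus the invariant is preserved, and $\int(d'-d)=f(S\cup\{k\})-f(S)$.
\end{IEEEproof}

Within a slot, put $b_i=\lfloor c_i\rfloor$. User $k_i$ draws i.i.d. symbols $\msf X_i$ uniformly from the zero-mean PAM with $2^{b_i-b_{i-1}}$ points and spacing $\sqrt{12}\,2^{-b_i}$. The transmitter sends their sum. The partial sum $\msf X_1+\dots+\msf X_i$ is uniform on a $2^{b_i}$-PAM with the same spacing and with power $1-4^{-b_i}$. Receiver $k_i$ slices each sample to this PAM, scaled by $\sqrt{s_{k_i}}$, using $b_i$ comparisons. It then decodes its own codeword only.

\subsection{Main Results}

\begin{definition}
A region $\mc A$ is \emph{within $\Delta$ bits} of a region $\mc A'$ if $(\bs R-\Delta)^+\in\mc A$ for every $\bs R\in\mc A'$.
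\end{definition}

\begin{theorem}
\label{thm:main}
Consider the GBC~\eqref{eq:model} with any $K$, any SNRs and any budget $\bs w$.
\begin{enumerate}
\item[(a)] Every $\bs R\in\mc C(\bs w)$ satisfies, for all nonempty $S$,
\begin{equation}
R(S)\le f(S)+\tfrac12\log|S|+\log e .
\label{eq:outer}
\end{equation}
Moreover, $\mc P(\bs w)$ is within $1$ bit of $\mc C(\bs w)$.
\item[(b)] $\mc C(\bs w)$ is within $1/2$ bit of $\mc P(\bs w)$.
\item[(c)] The PAM scheme with TIN of Section~\ref{sec:scheme} uses at most $nw_k$ comparisons at receiver $k$. Its rate region is within $2.17$ bits of $\mc P(\bs w)$, and hence within $3.17$ bits of $\mc C(\bs w)$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) also give, to within a constant gap, the capacity region when the number of comparisons is limited. The converse has the following two consequences.

\begin{corollary}
\label{cor:nn}
Suppose that $\bs R\in\mc C(\bs R)$ on the GBC~\eqref{eq:model}, as is the case for reliable codes of rates $\bs R$ with nearest neighbor decoding. Then
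\begin{equation}
\sum_{k=1}^K\frac{(R_k-\kappa)^+}{C_k}\le1,\qquad \kappa\triangleq\tfrac12\log(2e)<1.23 .
\end{equation}
That is, time division achieves $(\bs R-\kappa)^+$.
\end{corollary}

\begin{corollary}
\label{cor:sic}
On the GBC~\eqref{eq:model}, let $K=2$ and $C_1>C_2$. If $\bs R\in\mc C(\bs w)$ and $R_1+R_2\ge C_1-\Delta$, then
\begin{equation}
w_1\ge C_1-\frac{C_1}{C_1-C_2}\,(\Delta+1.73).
\end{equation}
\end{corollary}

SIC has $w_1=R_1+R_2\le C_1$. So when $C_2/C_1$ is bounded away from one, every scheme within a constant gap of the sum capacity needs the budget of SIC, up to a constant.

\begin{example}
Let $C_1=2C_2$, $w_1\le C_1$ and $w_2\ge C_2$. Then $\mc P(\bs w)$ is given by $R_1\le w_1$, $R_2\le C_2$ and $R_1+R_2\le C_2+w_1/2$. Up to additive constants, the largest symmetric rate is $C_2$ when $w_1=C_1$, and it is $2C_2/3$ under nearest neighbor decoding.
\end{example}

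For the multi-antenna GBC, define
\begin{equation}
C_0\triangleq\min\Bigl\{C_1,C_2,\log\frac1{\sin\theta}\Bigr\},\qquad p_k\triangleq C_k-C_0 .
\end{equation}
Here it is convenient to count cells per message, through the \emph{excess} $\bs\rho=\bs w-\bs R$. Consider five modes.
\begin{center}
\begin{tabular}{clcc}
\hline
&Mode&Rates&Excess\\
\hline
1&User 1 alone&$(C_1,0)$&$(0,0)$\\
2&User 2 alone&$(0,C_2)$&$(0,0)$\\
3&Private beams&$(p_1,p_2)$&$(0,0)$\\
4&Rate splitting&$(p_1,C_2)$&$(C_0,0)$\\
5&Rate splitting&$(C_1,p_2)$&$(0,C_0)$\\
\hline
\end{tabular}
\end{center}
Let $\mc M(\bs\rho)$ be the set of $\bs R\ge\bs0$ for which some convex combination of the modes has rates at least $\bs R$ and excess at most $\bs\rho$.

\begin{theorem}
\label{thm:miso}
Consider the two-user multi-antenna GBC~\eqref{eq:miso} with any $n_t$ and any channel parameters.
\begin{enumerate}
\item[(a)] If $\bs R\in\mc C(\bs w)$, then $(\bs R-19)^+\in\mc M(\bs w-\bs R)$.
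\item[(b)] If $\bs R\in\mc M(\bs\rho)$ and $\bs R'=(\bs R-2.17)^+$, then $\bs R'\in\mc C(\bs R'+\bs\rho)$.
\end{enumerate}
\end{theorem}

The case $\bs\rho=\bs0$ says that, for two single-antenna nearest neighbor receivers, nonlinear precoding of any block length gains only a bounded number of bits over time sharing between zero forcing and single-user beamforming.

\begin{remark}
The number of cells measures resolution, not running time: a PAM slicer creates many cells cheaply. A decoder with curved decision boundaries, such as the exact maximum likelihood TIN decoder, is covered only once its input is quantized into convex cells. Since the gaps are additive, the results are most informative at high SNR.
\end{remark}

\section{Proof of Theorem 1}

\subsection{Achievable Rate Analysis}

We use the schedule of Lemma~\ref{lem:schedule} and code separately in each slot. Cartesian products of convex cells are convex. In both schemes below, an active user $k$ spends a budget of at most $C_k$ per channel use, so its overall budget is at most $\tau_kC_k=w_k$. The average power is less than one. Hence the encoder can replace any word outside $\mc B$ by $\bs0$ at a vanishing cost in error probability. It remains to compare the rates in one slot with the nominal rates.

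\subsubsection{Gaussian signaling}
Give layer $i$ a Gaussian codebook of power $4^{-c_{i-1}}-4^{-c_i}$ and rate $(c_i-c_{i-1}-\frac12)^+$. Receiver $k_i$ decodes layers $1,\dots,i$ by successive nearest neighbor decisions. With $s=s_{k_i}=4^{c_i}-1$, layer $i$ is decodable there, and at all stronger receivers, because
\[
\frac12\log\frac{1+s4^{-c_{i-1}}}{1+s4^{-c_i}}>\frac12\log\frac{4^{c_i-c_{i-1}}}{2}.
\]
The cells are intersections of half-spaces, and the rates decoded by receiver $k_i$ sum to at most $c_i$. This proves (b).

\subsubsection{PAM with TIN}
Fix $i$ with $b_i>b_{i-1}$; otherwise the nominal rate is below one bit and there is nothing to prove. Since $s_{k_i}\ge4^{b_i}-1$, the spacing at the slicer is $a=\sqrt{12s_{k_i}}\,2^{-b_i}\ge3$. The later layers contribute a variable $\msf U$ that is uniform on the midpoints of $2^{b_r-b_i}$ equal subintervals of $[-a/2,a/2]$. Let $\msf E$ be the error in the index returned by the slicer. As $Q$ is convex on $[0,\infty)$, the midpoint rule underestimates its integral, so
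\begin{align*}
\E|\msf E|&\le2\sum_{j\ge1}\E\,Q\bigl((j-\tfrac12)a-\msf U\bigr)\\
&\le\frac2a\int_0^\infty Q(z)\,dz=\frac{2}{a\sqrt{2\pi}}<0.266 .
\end{align*}
Comparison with the distribution $\frac79\,8^{-|j|}$ on $\mathbb Z$ gives $H(\msf E)\le\log\frac97+3\E|\msf E|<1.17$. The slicer output and $\msf E$ together determine $\msf X_i$. Single-user random coding therefore achieves every nonnegative rate up to
\[
b_i-b_{i-1}-1.17\ge c_i-c_{i-1}-2.17 .
\]
Together with (a), this proves (c).

\subsection{Counting Distinguishable Inputs}

For $s\ge0$ and a function $g:\R^n\to[0,1]$ of bounded support, define
\begin{equation}
\Phi_s(g)\triangleq\int_{\R^n}\sup_{\bs x}\,g(\bs x)\,\varphi(\bs y-\sqrt s\,\bs x)\,d\bs y .
\end{equation}
For a set $\mc F$, write $\Phi_s(\mc F)=\Phi_s(1_{\mc F})$. This is a soft count of the points of $\mc F$ that can be told apart at SNR $s$. Note that $\Phi_0(g)=\sup g$ and that, for $\beta>0$,
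\begin{equation}
\Phi_s(\beta\mc F+\bs b)=\Phi_{\beta^2s}(\mc F).
\label{eq:scale}
\end{equation}

\begin{lemma}
\label{lem:phi}
The following hold.
\begin{enumerate}
\item[(a)] Let $\{\mc D_\ell\}$ be a finite Borel partition of $\R^n$, let $s'>0$, and put $q_\ell(\bs x)=\int_{\mc D_\ell}\varphi(\bs y-\sqrt{s'}\bs x)\,d\bs y$. Then $\sum_\ell\Phi_s(gq_\ell)\le\Phi_{s+s'}(g)$.
\item[(b)] For $\beta\ge1$, $\Phi_s(g)\le\Phi_{\beta s}(g)\le\beta^{n/2}\Phi_s(g)$.
\item[(c)] A ball $\mc U$ of radius $r\sqrt n$ has $\Phi_s(\mc U)\le(e(1+sr^2))^{n/2}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Moving the supremum inside the integral that defines $q_\ell$ bounds the sum by
\[
\iint\sup_{\bs x}\,g(\bs x)\varphi(\bs y-\sqrt s\bs x)\varphi(\bs y'-\sqrt{s'}\bs x)\,d\bs y\,d\bs y' .
\]
A rotation of $(\bs y,\bs y')$, not depending on $\bs x$, turns the product of densities into $\varphi(\bs z-\sqrt{s+s'}\bs x)\varphi(\bs z')$. Now integrate over $\bs z'$.

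(b) The first inequality is (a) with a single cell. For the second, substitute $\bs y=\sqrt\beta\,\bs y'$ and use $\varphi(\sqrt\beta\bs z)\le\varphi(\bs z)$.

(c) Center the ball at the origin and assume $\sigma=sr^2>0$. If $\|\bs a\|^2\le n\sigma$, then
\[
\|\bs y-\bs a\|^2+n\ge\|\bs y-\bs a\|^2+\frac{\|\bs a\|^2}{\sigma}\ge\frac{\|\bs y\|^2}{1+\sigma}.
\]
Hence $\varphi(\bs y-\bs a)\le e^{n/2}\varphi(\bs y/\sqrt{1+\sigma})$, and we integrate.
\end{IEEEproof}

\subsection{Gap Analysis}

Fix a nonempty set $S$ and relabel its users as $1,\dots,m$, with $C_1\ge\dots\ge C_m$.

\begin{lemma}
\label{lem:key}
Let $\bs R\in\mc C(\bs w)$, $1\le l\le m$, $\gamma\ge m-l+1$ and $\eta=\frac12\log(1+1/\gamma)$. Then
\begin{align}
R(S)\le{}&C_l+\tfrac12\log\bigl(e(1+\gamma)\bigr)\notag\\
&+\sum_{i<l}\Bigl[\Bigl(1-\frac{C_l}{C_i}\Bigr)w_i+\frac{C_l}{C_i}\,\eta\Bigr].
\label{eq:key}
\end{align}
\end{lemma}

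\begin{IEEEproof}
By continuity, we may assume that $\bs R$ is achieved by a sequence of codes. Let $q_{k,\ell}(\bs x)$ be the probability that $\bs y_k\in\mc D_{k,\ell}$ when $\bs x$ is sent. For a tuple $\bs\ell=(\ell_1,\dots,\ell_k)$ of cells of the first $k$ users, put $g_{\bs\ell}=1_{\mc B}\prod_{i\le k}q_{i,\ell_i}$. For $0\le k\le m$, define
\[
T_k(s)=\sum_{\bs\ell}\Phi_s(g_{\bs\ell}),\qquad
t_k(s)=\limsup_{n\to\infty}\tfrac1n\log T_k(s),
\]
where $T_0(s)=\Phi_s(\mc B)$. Note that $T_k(s)\ge\sum_{\bs\ell}g_{\bs\ell}(\bs0)=1$.

\emph{Step 1: Elementary bounds.} Each tuple of $m$ cells decodes to one tuple of messages. Whatever the messages outside $S$ are, all users in $S$ therefore decode correctly with probability at most $\sum_{\bs\ell}\sup g_{\bs\ell}\big/\prod_{k\in S}M_k$. Hence
\begin{equation}
R(S)\le t_m(0).
\label{eq:guess}
\end{equation}
Lemma~\ref{lem:phi}(a) and the bound $q_{k,\ell}\le1$ give, respectively,
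\begin{align}
t_k(s)&\le t_{k-1}(s+s_k),\label{eq:look}\\
t_k(s)&\le t_{k-1}(s)+w_k.\label{eq:count}
\end{align}
The first bound is good at high $s$ and the second at low $s$. Convexity of the cells lets us interpolate between them.

\emph{Step 2: $t_k(s)$ is convex in $\log s$.} Each $q_{i,\ell}$ is continuous, and it is log-concave by Lemma~\ref{lem:known}(b). Thus $\mc F_{\bs\ell,v}=\{g_{\bs\ell}\ge v\}$ is compact and convex for $0<v\le1$. By Lemma~\ref{lem:known}(a),
\[
\bar T_k(s)\triangleq\sum_{\bs\ell}\int_0^1\Phi_s(\mc F_{\bs\ell,v})\,dv
\]
is a polynomial in $\sqrt s$ with nonnegative coefficients. So $\log\bar T_k(s)$ is convex in $\log s$, by H\"older's inequality.

Since $g_{\bs\ell}=\int_0^11_{\mc F_{\bs\ell,v}}dv$, we have $T_k\le\bar T_k$. In the other direction, $\Phi_s(\mc F_{\bs\ell,v})\le\min\{\Phi_s(\mc B),\Phi_s(g_{\bs\ell})/v\}$. Split the integral at $v_0=1/(N_1\cdots N_k\Phi_s(\mc B))$ to get
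\[
\bar T_k(s)\le1+T_k(s)\ln(1/v_0)=O(n)\,T_k(s).
\]
Therefore $t_k=\limsup\frac1n\log\bar T_k$, and a limit superior of convex functions is convex.

\emph{Step 3: Interpolation.} Define the affine functions
\[
A_k(\lambda)=\lambda+\tfrac12\log\bigl(e(1+\gamma)\bigr)+\sum_{i\le k}\Bigl[w_i+\frac{\lambda}{C_i}(\eta-w_i)\Bigr].
\]
Lemma~\ref{lem:phi}(c) gives $t_0(\gamma4^\lambda)\le A_0(\lambda)$ for all $\lambda\ge0$. We show by induction on $k\ge1$ that
\begin{equation}
t_k(\gamma4^\lambda)\le A_k(\lambda),\qquad0\le\lambda\le C_k .
\label{eq:induct}
\end{equation}
At $\lambda=0$, this follows from~\eqref{eq:count}. At $\lambda=C_k$, put $s=\gamma4^{C_k}$, so that $s+s_k\le(1+1/\gamma)s$. The induction hypothesis applies at this $\lambda$ because the capacities are nonincreasing. By~\eqref{eq:look} and Lemma~\ref{lem:phi}(b),
\[
t_k(s)\le t_{k-1}(s)+\eta\le A_{k-1}(C_k)+\eta=A_k(C_k).
\]
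By Step~2, the left side of~\eqref{eq:induct} is convex in $\lambda$. So~\eqref{eq:induct} holds on the whole interval.

Finally, $s_l+\dots+s_m\le\gamma4^{C_l}$. By~\eqref{eq:guess}, repeated use of~\eqref{eq:look}, and monotonicity in $s$,
\[
R(S)\le t_{l-1}(s_l+\dots+s_m)\le t_{l-1}(\gamma4^{C_l})\le A_{l-1}(C_l),
\]
which is~\eqref{eq:key}.
\end{IEEEproof}

We now prove (a). Fano's inequality gives $R_k\le\min\{w_k,C_k\}=f(\{k\})$. If $\sum_{k\in S}\tau_k\le1$, then $f(S)=\sum_{k\in S}w_k\ge R(S)$. Otherwise, let $l$ be the first index with $\tau_1+\dots+\tau_l>1$. Then $\mu_S(\lambda)=1$ for $\lambda<C_l$, and
\[
f(S)=C_l+\sum_{i<l}\tau_i(C_i-C_l)=C_l+\sum_{i<l}\Bigl(1-\frac{C_l}{C_i}\Bigr)w_i .
\]
Lemma~\ref{lem:key} with $\gamma=m$ gives $R(S)\le f(S)+\frac12\log(em)+m\eta$. Since $m\eta\le\frac12\log e$, this proves~\eqref{eq:outer}.

For $m\ge2$, we have $\frac12\log m+\log e<m$. Hence $R(S)\le f(S)+|S|$ for every $S$. Applying this to $\{k\in S:R_k>1\}$ and using the monotonicity of $f$ shows that $(\bs R-1)^+\in\mc P(\bs w)$. This completes the proof of Theorem~\ref{thm:main}.

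\subsection{Proofs of the Corollaries}

Lemma~\ref{lem:key} with $l=m$ and $\gamma=1$ reads
\begin{equation}
R(S)\le C_m+\kappa+\sum_{i<m}\Bigl[\Bigl(1-\frac{C_m}{C_i}\Bigr)w_i+\frac{C_m}{2C_i}\Bigr].
\label{eq:last}
\end{equation}
For Corollary~\ref{cor:nn}, take $S=\{k:R_k>\kappa\}$, which we may assume nonempty, and put $w_i=R_i$. Dividing by $C_m$ gives
\[
\frac{R_m-\kappa}{C_m}+\sum_{i<m}\frac{R_i-1/2}{C_i}\le1 .
\]
The claim follows since $\kappa>\frac12$. For Corollary~\ref{cor:sic}, take $S=\{1,2\}$ in~\eqref{eq:last}, use $\kappa+\frac12<1.73$, and solve for $w_1$.

\section{Proof of Theorem 2}

\subsection{Achievable Rate Analysis}

Modes 1 and 2 are single-user beamforming. For modes 3--5, we use Gaussian codebooks and successive nearest neighbor decisions. Send a common layer of power $1/2$ along the bisector of $\bs u_1$ and $\bs u_2$. It reaches user $k$ with power at least $s_k/4$.

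If $\sin\theta=2^{-C_0}$, add a zero-forcing private layer of power $1/4$ for each user. Otherwise $C_0=C_2$ and $p_2=0$, and we add only a private layer for user 1, of power $4^{-C_0-1}$ along $\bs u_1$. In both cases, the total private power at receiver $k$ is at most $s_k4^{-C_0-1}$. If $p_k>0$, it equals this value and comes entirely from the user's own layer. Now
\[
1+\frac{s_k/4}{1+s_k4^{-C_0-1}}\ge\frac{4^{C_k}}{4+4^{p_k}}\ge\frac{4^{C_0}}5
\]
and $1+s_k4^{-C_0-1}\ge4^{p_k-1}$. So both users can decode a common rate $(C_0-1.17)^+$, and then user $k$ can decode a private rate $(p_k-1)^+$.

The common layer is omitted in mode 3, carries data of user 2 in mode 4, and carries data of user 1 in mode 5. The only excess is the common rate, at the user who does not own it. Thus every mode is achieved with a loss of at most $2.17$ bits per user and at most the listed excess. Lowering the rate of a layer never increases an excess. Time sharing then proves (b).

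\subsection{A Bound for One Receiver}

The set of convex combinations of the modes is compact, so it suffices to prove (a) when $\bs R$ is achieved by a sequence of codes. Let $\msf M$ be the message pair, $\msf W_k$ the cell index at receiver $k$, and $\msf A_k=\bs X(\msf M)\bs u_k\in\mc B$. Let $\msf V$ be a point of $2^{-C_0}\mathbb Z^n$ nearest to $(\msf A_1+\msf A_2)/2$. Since $\sin(\theta/2)\le\sin\theta/\sqrt2$ and $\sin\theta\le2^{-C_0}$,
\begin{equation}
\|\msf A_k-\msf V\|\le\Bigl(\frac1{\sqrt2}+\frac12\Bigr)2^{-C_0}\sqrt n\le\frac54\,2^{-C_0}\sqrt n .
\label{eq:close}
\end{equation}
Thus $\msf V$ is a function of $\msf M$ that describes the signal levels shared by both users.

We need a counting bound. For $u\ge0$ and a compact set $\mc F$, the number of points of $2^{-u}\mathbb Z^n$ within distance $\frac542^{-u}\sqrt n$ of $\mc F$ is at most
\begin{equation}
2^{2.6n}\,\Phi_{4^u}(\mc F).
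\label{eq:grid}
\end{equation}
Indeed, by~\eqref{eq:scale} we may take $u=0$. By Jensen's inequality, the unit cube centered at each such point contributes at least $(2\pi)^{-n/2}\exp(-\frac n2(\frac{25}{16}+\frac1{12}))>2^{-2.6n}$ to the integral $\Phi_1(\mc F)$.

With $\mc F=\mc B$, this bound and Lemma~\ref{lem:phi}(c) give $H(\msf V)\le n(C_0+3.9)$. Pass to a subsequence along which
\begin{gather*}
\tfrac1nH(\msf V)\to v,\qquad\tfrac1nH(\msf V|\msf W_k)\to\alpha_k,\\
\tfrac1nI(\msf M;\msf W_k|\msf V)\to\beta_k .
\end{gather*}
Then $\alpha_k\le v\le C_0+3.9$. The next lemma says that a receiver that leaves a fraction $\xi_k$ of the shared levels unresolved loses the same fraction of its private levels.

\begin{lemma}
\label{lem:one}
For $k\in\{1,2\}$, there is $\xi_k\in[0,1]$ such that
\[
C_0\xi_k\le\alpha_k\le C_0\xi_k+5.1,\qquad\beta_k\le p_k(1-\xi_k)+8.1 .
\]
\end{lemma}

\begin{IEEEproof}
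We drop the index $k$. Let $q_\ell(\bs a)$ be the probability of cell $\ell$ when $\msf A=\bs a$, and let $\msf T=\lceil-\log q_{\msf W}(\msf A)\rceil$. This is a nonnegative integer with $\E\msf T\le H(\msf W|\msf M)+1=O(n)$, so $H(\msf T)=O(\log n)$. Define
\[
\mc G=\{\bs a\in\mc B:q_{\msf W}(\bs a)\ge2^{-\msf T}\},\qquad\mc F=\mc G\cap\mc U,
\]
where $\mc U$ is the closed ball of radius $\frac{13}42^{-C_0}\sqrt n$ centered at $\msf V$. Both sets are compact and convex, and both contain $\msf A$. Put
\[
\psi(u)=\tfrac1n\,\E\log\Phi_{4^{C_0+u}}(\mc F)\ge0 .
\]
The function $\psi$ is convex by Lemma~\ref{lem:known}(a), and $\psi(0)\le2.5$ by Lemma~\ref{lem:phi}(c). Along a further subsequence, $\psi(p)$ converges to some finite $\psi^*$.

\emph{Step 1: Packing.} Fix $\msf V$ and $\msf T=t$, and let $\mc F_\ell$ be the set $\mc F$ obtained when $\msf W=\ell$. Since $1_{\mc F_\ell}\le2^t1_{\mc U}q_\ell$ and $s<4^C$, Lemma~\ref{lem:phi} gives
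\[
\sum_\ell\Phi_{4^C}(\mc F_\ell)\le2^t\,\Phi_{2\cdot4^C}(\mc U)\le2^{t+n(p+3)} .
\]
By the log-sum inequality,
\[
H(\msf W|\msf V,\msf T)+n\psi(p)\le\E\msf T+n(p+3).
\]
As $I(\msf M;\msf W|\msf V)=H(\msf W|\msf V)-H(\msf W|\msf M)$, we obtain
\begin{equation}
\beta\le p-\psi^*+3 .
\label{eq:pack}
\end{equation}

\emph{Step 2: Contraction.} Suppose that $p>0$. Let $J=\lfloor C_0/p\rfloor+1$ and $\delta=C_0/J\le p$. Put $\msf V_0=\bs0$ and $\msf V_J=\msf V$. For $0<j<J$, let $\msf V_j$ be a point of $2^{-j\delta}\mathbb Z^n$ nearest to $\msf A$. For $0\le j<J$, let $\mc G_j$ be the intersection of $\mc G$ with the closed ball of radius $2^{-j\delta}\sqrt n$ centered at $\msf V_j$. This set contains $\msf A$ and is determined by $(\msf W,\msf T,\msf V_j)$. By~\eqref{eq:close} and~\eqref{eq:grid},
\begin{equation}
H(\msf V_{j+1}|\msf W,\msf T,\msf V_j)\le2.6n+\E\log\Phi_{4^{(j+1)\delta}}(\mc G_j).
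\label{eq:step}
\end{equation}
Now shrink $\mc G_j$ toward $\msf A$ by the factor $2^{j\delta-C_0}\le1$. The image lies in $\mc G$ by convexity. It is within distance $2\cdot2^{-C_0}\sqrt n$ of $\msf A$, so it lies in $\mc U$ by~\eqref{eq:close}. It is therefore a subset of $\mc F$, and~\eqref{eq:scale} gives
\[
\Phi_{4^{(j+1)\delta}}(\mc G_j)\le\Phi_{4^{C_0+\delta}}(\mc F).
\]
By convexity, $\psi(\delta)\le2.5+(\delta/p)\psi(p)$. So the right side of~\eqref{eq:step} is at most $n(5.1+(\delta/p)\psi(p))$. Summing over $j$ and using $J\le C_0/p+1$ yields
\begin{equation}
\alpha\le\frac{C_0}{p}(\psi^*+5.1)+5.1 .
\label{eq:contract}
\end{equation}

\emph{Step 3: Choice of $\xi$.} Let $\xi'=\min\{1,(\psi^*+5.1)/p\}$, with $\xi'=1$ if $p=0$. Then $\alpha\le C_0\xi'+5.1$. This follows from~\eqref{eq:contract} if $\xi'<1$, and from $\alpha\le C_0+3.9$ otherwise. Also, $p\xi'\le\psi^*+5.1$, so~\eqref{eq:pack} gives $\beta\le p(1-\xi')+8.1$. The smallest $\xi\in[0,\xi']$ with $\alpha\le C_0\xi+5.1$ has all the required properties.
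\end{IEEEproof}

\subsection{Gap Analysis}

Let $I_k=v-\alpha_k+\beta_k$, which is the limit of $\frac1nI(\msf M;\msf W_k)$. The two cell indices are independent given $\msf M$. Fano's inequality therefore gives
\begin{equation}
R_k\le I_k\le w_k,\qquad R_1+R_2\le v+\beta_1+\beta_2 .
\label{eq:fano}
\end{equation}
By Lemma~\ref{lem:one},
\begin{equation}
I_k\le v-C_0\xi_k+p_k(1-\xi_k)+8.1 .
\label{eq:Ik}
\end{equation}
If $C_0=0$, mode 3 has rates $(C_1,C_2)$ and (a) is immediate. Assume that $C_0>0$.

\emph{Case 1: $\xi_1+\xi_2\ge1$.} By~\eqref{eq:Ik} and $v\le C_0+3.9$, we have $R_k\le C_k(1-\xi_k)+12$. The fractions $1-\xi_1$ and $1-\xi_2$ sum to at most one. Modes 1 and 2 thus provide $(\bs R-12)^+$ with zero excess.

\emph{Case 2: $\xi_1+\xi_2<1$.} Define $\nu$ by
\[
C_0\nu=\bigl(v-C_0(\xi_1+\xi_2)-10.2\bigr)^+ ,
\]
so that $\nu\le1-\xi_1-\xi_2$. By~\eqref{eq:fano} and Lemma~\ref{lem:one},
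\[
(I_1-R_1)+(I_2-R_2)\ge(v-\alpha_1-\alpha_2)^+\ge C_0\nu .
\]
We can therefore write $\nu=\nu_1+\nu_2$ with $0\le C_0\nu_k\le I_k-R_k$. Give modes 1--5 the weights
\[
\xi_2,\quad\xi_1,\quad1-\xi_1-\xi_2-\nu,\quad\nu_1,\quad\nu_2 .
\]
The excess of user $k$ is $C_0\nu_k\le w_k-R_k$. By~\eqref{eq:Ik}, the rate of user 1 is
\begin{align*}
&p_1(1-\xi_1)+C_0(\xi_2+\nu-\nu_1)\\
&\quad\ge p_1(1-\xi_1)+v-C_0\xi_1-10.2-C_0\nu_1\\
&\quad\ge I_1-C_0\nu_1-18.3\ \ge\ R_1-18.3 .
\end{align*}
The same bound holds for user 2 by symmetry. This proves (a).

\section{Conclusion}

We characterized the capacity region of the $K$-user single-antenna GBC, to within one bit per user, when each receiver has a limited number of convex cells. Up to a constant gap, time-shared PAM with TIN is optimal for every budget, and time division is optimal for nearest neighbor receivers. Discrete signaling thus removes the need to decode other users' codebooks, but no choice of codes removes the need to resolve their signals. A corresponding characterization holds for two single-antenna users and any number of transmit antennas. The multi-antenna case with more users or more receive antennas remains open, as does the exact region.

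\section*{Appendix}

\begin{lemma}[Known results]
\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] (\cite{Hadwiger}; see \cite[Theorem~2.1]{Mourtada}.) For a nonempty compact convex set $\mc F\subset\R^n$,
\[
\Phi_s(\mc F)=\sum_{j=0}^nV_j(\mc F)\Bigl(\frac{s}{2\pi}\Bigr)^{j/2},
\]
where $V_j(\mc F)\ge0$ are the intrinsic volumes and $V_0(\mc F)=1$.
\item[(b)] (\cite{Prekopa}.) Marginals of log-concave functions are log-concave. In particular, $\bs x\mapsto\int_{\mc D}\varphi(\bs y-\sqrt s\bs x)\,d\bs y$ is log-concave when $\mc D$ is convex.
\item[(c)] (\cite{Edmonds}.) Let $f$ be nondecreasing and submodular with $f(\emptyset)=0$. Each ordering of the users defines the vector with entries $f(S_k\cup\{k\})-f(S_k)$, where $S_k$ is the set of predecessors of $k$. Every $\bs R\ge\bs0$ with $R(S)\le f(S)$ for all $S$ is dominated by a convex combination of these vectors.
\end{enumerate}
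\end{lemma}

\end{document}
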